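# Misspecified Additive Quantile Prediction in Light Tails: Optimal Transport Limits and Conditional Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract:** An average of partially linear additive models is again additive, so quantile model averaging cannot improve on the best additive predictor. We determine what that predictor does at extreme levels when the model is wrong. The $p$ covariates have a density bounded above and below on a cube, and the response has a light tail. The normalized predictor approaches a least additive majorant of the limiting quantile surface. If a predictor is calibrated in each covariate, the covariates at which it is exceeded approach a multi-marginal optimal transport plan. The same holds for additive spline fits at intermediate levels. We prove that, for any $C^3$ cost and almost every perturbation by pairwise interactions, optimal plans with absolutely continuous marginals have dimension below $2\sqrt p$, and that this order is sharp. For $C^2$ location models we obtain a non-asymptotic lower bound on the largest conditional violation probability of every calibrated additive predictor. For quadratic regression functions its exponent is exact, and equals half the minimum rank of a positive semidefinite matrix whose off-diagonal entries are fixed by the interactions.

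**Key words and phrases:** Conditional coverage, Extreme quantiles, Model misspecification, Multi-marginal optimal transport, Partially linear additive models.

## 1. Introduction

Partially linear additive models (PLAMs) are a standard tool for predicting conditional quantiles, because they allow nonlinear effects while requiring only univariate smoothing; see Lian (2012) and Sherwood and Wang (2016). Their user must decide which covariates enter nonlinearly. Lian (2012) makes this decision by regularization. Lv and Ma (preprint), following Lu and Su (2015), average over structures instead, and show that their weights are asymptotically optimal even if every candidate is wrong.

Optimality of this kind is relative to the candidates. It leaves open whether the optimal predictor behaves like a conditional quantile. At a fixed level, Angrist et al. (2006) interpret misspecified quantile regression as a weighted least squares approximation. At extreme levels, the theory of Chernozhukov (2005) assumes a correctly specified quantile function. Quantile regression is calibrated along the functions in its model (Gibbs et al., 2025), which for additive models means calibration in each covariate separately. Full conditional coverage cannot be guaranteed without assumptions (Barber et al., 2021), but that result does not measure the shortfall for a given smooth truth.

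In this paper we answer the question in the tails. Throughout, $p$ is fixed and the covariates have a density bounded above and below on $[0,1]^p$.

There are three contributions. First, under a light-tail condition, we show that optimal additive prediction becomes a multi-marginal transport problem whose cost is the true limiting quantile surface. This identifies the limiting loss of each structure, the limiting predictor, and the location of the exceedances of calibrated predictors and spline fits. Second, we bound the dimension of optimal plans with absolutely continuous marginals. It is below $2\sqrt p$ for almost every pairwise perturbation of a $C^3$ cost. It equals one for a Baire-generic $C^2$ cost when the marginal densities are bounded. Third, in $C^2$ location models we bound the conditional coverage of every additive predictor that is calibrated up to a constant, with a matching construction for quadratic truths. With ten positively interacting covariates and uniform errors, an overall violation rate $\alpha$ forces conditional violation rates of at least $\alpha^{2/11+o(1)}$.

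Several ingredients have precedents. Without noise and with two independent covariates, the additive check-loss problem is the dual of capacity-constrained transport (Korman et al., 2015). The transport of Carlier, Chernozhukov and Galichon (2017) is different, as it couples a rank with the response, whereas ours couples the covariates with one another. Pass (2012) bounds the dimension of multi-marginal plans by the signatures of certain quadratic forms, and shows that dimension $p-1$ occurs. Nenna and Pegon (2025) use those signatures to obtain rates for entropic regularization. González-Sanz and Nutz (2026) study small-regularization geometry for two marginals. We know of no earlier dimension bound that is sublinear in $p$ for almost every perturbation of an arbitrary smooth cost.

Section 2 sets up the problem, Section 3 states the results, and Section 4 gives examples. Section 5 concludes. All proofs are in the Supplementary Material below.

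## 2. Methodology

### 2.1 Model and Estimation

Let $X\in\mathcal X=[0,1]^p$, $p\ge2$, have law $P$ with marginals $P_j$, and let $E|Y|<\infty$. We treat the upper tail; the lower tail follows by changing signs. Write
$$Q_u(x)=\inf\{y:\Pr(Y>y\mid X=x)\le u\}$$
for the conditional quantile at level $1-u$. We may take $Y=Q_U(X)$, with $U$ uniform on $(0,1)$ and independent of $X$.

For a nonlinear index set $\mathcal A\subset\{1,\dots,p\}$, let $\mathcal F_{\mathcal A}$ consist of the functions $\sum_jf_j(x_j)$ with bounded Borel components that are affine for $j\notin\mathcal A$. We drop the subscript $\mathcal A$ when it is the full set. With $\rho_\tau$ the check function, define
$$R_\alpha(f)=\alpha^{-1}E\rho_{1-\alpha}\{Y-f(X)\}+EY=Ef(X)+\alpha^{-1}E\{Y-f(X)\}_+ .$$

Let $\mathcal G\subset\mathcal F_{\mathcal A}$ be the subspace whose nonlinear components are splines of a fixed order $d\ge2$ on $J$ equal knot intervals. Given $n$ independent copies of $(X,Y)$, let $\hat f_{\mathcal A}$ be any minimizer over $\mathcal G$ of $\sum_i\rho_{1-\alpha}\{Y_i-f(X_i)\}$.

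**Remark 1.** Any weighted average of spline PLAM fits belongs to $\mathcal F_{\mathcal A}$, where $\mathcal A$ is the union of the nonlinear sets. Results for arbitrary members of $\mathcal F_{\mathcal A}$ therefore apply, conditionally on the data, to any such average that meets their hypotheses.

### 2.2 Calibration Criterion

For a predictor $f$, put
$$v_f(x)=\Pr\{Y>f(x)\mid X=x\},\qquad \alpha_f=Ev_f(X),\qquad \bar v_f=\operatorname*{ess\,sup}v_f .$$
When $\alpha_f>0$, the *exceedance law* $\pi_f=(v_f/\alpha_f)P$ is the law of $X$ given $Y>f(X)$. Its $j$th marginal has density $h_j=E(v_f\mid X_j)/\alpha_f$ with respect to $P_j$. Exact conditional coverage would give $\pi_f=P$.

A family $f_\alpha$ is *asymptotically calibrated* if $\alpha_{f_\alpha}/\alpha\to1$ and $E|h_j(X_j)-1|\to0$ for every $j$. A single $f$ is *$K$-calibrated* if it meets the weaker requirement
$$\sum_jE\{h_j(X_j)-K\}_+\le1/8 .$$

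**Remark 2.** If $Y$ given $X$ has no atoms, the derivative of $R_\alpha$ in the direction $g(x_j)$ is $E[g(X_j)\{1-\alpha_fh_j(X_j)/\alpha\}]$. A minimizer over $\mathcal F$ thus has $\alpha_f=\alpha$ and $h_j\equiv1$. Ekeland's variational principle supplies asymptotically calibrated near-minimizers whether or not a minimizer exists.

### 2.3 The Transport Problem

Let $\Pi_{\mathcal A}$ be the set of laws on $\mathcal X$ whose $j$th marginal is $P_j$ for $j\in\mathcal A$ and has mean $EX_j$ for $j\notin\mathcal A$. For continuous $c$, set
$$V_{\mathcal A}(c)=\max_{\pi\in\Pi_{\mathcal A}}\int c\,d\pi. \tag{2.1}$$
For the full set this is the multi-marginal Kantorovich problem. A *least $\mathcal A$-majorant* of $c$ is an additive $\varphi$ with integrable components, affine outside $\mathcal A$, such that $\varphi\ge c$ almost everywhere and $E\varphi(X)=V_{\mathcal A}(c)$.

For $c\in C^2(\mathcal X)$, define
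$$r(c)=\max\{\dim\ker H:\ H=D-\nabla^2c(x)\succeq0,\ D\text{ diagonal},\ x\in\mathcal X\}.$$
Thus $p-r(c)$ is the smallest rank of a positive semidefinite matrix with off-diagonal entries $-\partial_j\partial_kc(x)$, minimized over $x$. This is the minimum rank problem of factor analysis (Shapiro, 1982). For a symmetric matrix $A$ with zero diagonal, write $c_A(x)=\sum_{j<k}a_{jk}x_jx_k$.

## 3. Theoretical results

We use the following conditions.

**(C1)** $P$ has a Lebesgue density with values in $[1/\Lambda,\Lambda]$.

**(C2)** There are numbers $a_\alpha$ and $b_\alpha>0$, and a continuous function $c$, such that as $\alpha\to0$,
$$\sup_x\Big|\frac{Q_{u\alpha}(x)-a_\alpha}{b_\alpha}-c(x)\Big|\to0\ \text{ for each }u>0,\qquad E\{Y-Q_\alpha(X)\}_+=o(\alpha b_\alpha).$$

**(C3)** $Y$ given $X$ has no atoms. As $n\to\infty$, we have $\alpha\to0$, $J\to\infty$ and $J\log n/(n\alpha)\to0$.

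Condition (C2) is the light-tail condition. Consider $Y=m(X)+\sigma(X)\varepsilon$, with $m$ and $\sigma>0$ continuous and $\varepsilon$ independent of $X$. Let $q(u)=\inf\{t:\Pr(\varepsilon>t)\le u\}$. If $\sigma\equiv1$ and $\varepsilon$ is normal, a finite normal mixture, or bounded above, then (C2) holds with $a_\alpha=q(\alpha)$, $b_\alpha=1$ and $c=m$. If $q$ is unbounded and slowly varying at zero, as for exponential or lognormal errors, Karamata's theorem gives (C2) with $a_\alpha=0$, $b_\alpha=q(\alpha)$ and $c=\sigma$. Condition (C3) asks for many exceedances per spline coefficient.

**Theorem 1.** *Assume (C1) and (C2), fix $\mathcal A$, and let $\alpha\to0$.*

*(i) $\{\inf_{\mathcal F_{\mathcal A}}R_\alpha-a_\alpha\}/b_\alpha\to V_{\mathcal A}(c)$.*

*(ii) Suppose $f_\alpha\in\mathcal F_{\mathcal A}$ and $R_\alpha(f_\alpha)-\inf_{\mathcal F_{\mathcal A}}R_\alpha=o(b_\alpha)$. Every sequence $\alpha\to0$ has a subsequence along which $(f_\alpha-a_\alpha)/b_\alpha$ converges in $L^1(P)$ to a least $\mathcal A$-majorant of $c$.*

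*(iii) If $f_\alpha\in\mathcal F$ is asymptotically calibrated, every weak limit point of $\pi_{f_\alpha}$ maximizes $\int c\,d\pi$ over $\Pi$.*

**Theorem 2.** *Under (C1)–(C3), $\alpha_{\hat f_{\mathcal A}}/\alpha\to1$ in probability. The Prokhorov distance from $\pi_{\hat f_{\mathcal A}}$ to the set of maximizers in (2.1) tends to zero in probability.*

**Remark 3.** Part (ii) is a tail counterpart of the theorem of Angrist et al. (2006), with an upper envelope in place of a least squares approximation. Part (iii) uses no loss function. Calibration alone forces the transport limit.

The next theorem concerns optimal transport only.

**Theorem 3.** *Let $c\in C^2(\mathcal X)$, and let $\mu_1,\dots,\mu_p$ be absolutely continuous laws on $[0,1]$. An optimal plan is a maximizer of $\int c\,d\pi$ among laws with these marginals.*

*(i) Every optimal plan is concentrated on a set of Hausdorff dimension at most $r(c)$.*

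*(ii) If $c\in C^3(\mathcal X)$, then for Lebesgue-almost every $A$ the number $r=r(c+c_A)$ satisfies $r(r+1)\le4p$. In particular, $r<2\sqrt p$.*

*(iii) Let $k\ge1$ be an integer with $k(k+1)\le2p$, and let every $\mu_j$ be $\mathrm{Beta}(\frac{p+1}2,\frac{p+1}2)$. For all $A$ in a nonempty open set, $r(c_A)\ge k$, and some optimal plan for $c_A$ gives zero mass to every set of dimension less than $k$.*

*(iv) Fix marginals with bounded densities. For all $c$ in a dense $G_\delta$ subset of $C^2(\mathcal X)$, every optimal plan is concentrated on a set of Hausdorff dimension one.*

**Corollary 1.** *Assume (C1) and (C2) with $c\in C^2(\mathcal X)$ and $r(c)<p$. If $f_\alpha\in\mathcal F$ is asymptotically calibrated, then $E\min\{v_{f_\alpha}(X)/\alpha,K\}\to0$ for every $K>0$.*

Thus nearly every individual has a violation probability that is negligible relative to $\alpha$. Nearly every violation falls on an individual whose probability is a diverging multiple of $\alpha$. Yet the violation rate given any single covariate is asymptotically correct. The last theorem quantifies this.

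**Theorem 4.** *Assume (C1) and $Y=m(X)+\varepsilon$, with $\varepsilon$ independent of $X$, $m\in C^2(\mathcal X)$ and $r=r(m)<p$.*

*(i) Let $K\ge1$ and $0<\kappa<(p-r)/2$. There is $C=C(m,\Lambda,K,\kappa)$ such that, for every error law, every $K$-calibrated $f\in\mathcal F$ with $\bar v_f<1$ satisfies*
$$\alpha_f\le C\,\bar v_f\,\{q(\alpha_f/2)-q(\bar v_f)\}^{\kappa}. \tag{3.1}$$

*(ii) Suppose $m$ is a quadratic polynomial and $\varepsilon$ has no atoms. There are $K$ and $C$, depending only on $m$ and $\Lambda$, such that for each $u\in(0,1)$ some $K$-calibrated $f\in\mathcal F$ has $\bar v_f\le u$ and*
$$\alpha_f\ge C^{-1}u\,\min\{1,q(u/2)-q(u)\}^{(p-r)/2}. \tag{3.2}$$

*(iii) Fix $K$ and let $\alpha_f\to0$ along $K$-calibrated predictors in $\mathcal F$. If $\varepsilon$ has upper endpoint $e$ and $\Pr(\varepsilon>e-t)\sim C_0t^\beta$ as $t\downarrow0$, with $C_0,\beta>0$, then*
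$$\bar v_f\ge\alpha_f^{\,2\beta/(2\beta+p-r)+o(1)} .$$
*If $\varepsilon$ is normal, then*
$$\bar v_f\ge\alpha_f\{\log(1/\alpha_f)\}^{(p-r)/4-o(1)} .$$
*In the setting of (ii), with its value of $K$, both exponents are attained.*

**Remark 4.** The tail matters. With Laplace or Student errors in a location model, $\Pr(\varepsilon>t-1)/\Pr(\varepsilon>t)$ is bounded. Even a constant predictor then has bounded $\bar v_f/\alpha_f$.

## 4. Examples

**Example 1 (the best structure depends on the level).** Let $X$ be uniform on $[0,1]^2$ and $Y=X_1X_2+\varepsilon$ with standard normal $\varepsilon$. The residual from $(x_1+x_2)/2-1/4$ is symmetric given either covariate. By Remark 2 and convexity, this linear function is an optimal additive median predictor.

In the upper tail,
$$V_\emptyset=1/2,\qquad V_{\{1\}}=V_{\{2\}}=3/8,\qquad V_{\{1,2\}}=1/3 .$$
These values are attained by monotone couplings in which each linearly modeled coordinate takes only the values $0$ and $1$. Both covariates must therefore be modeled nonlinearly in the tail, although the truth is linear in each. A least majorant is $(x_1^2+x_2^2)/2$, and the exceedances of calibrated predictors concentrate on the diagonal.

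**Example 2 (ten covariates).** If all mixed partial derivatives of $m$ are positive, the Perron–Frobenius theorem gives $r(m)=1$. This agrees with the known monotone solution of the transport problem (Carlier, 2003). For $p=10$ and uniform errors, Theorem 4 gives $\bar v_f\ge\alpha_f^{2/11+o(1)}$. Without sign restrictions, almost every pairwise perturbation of a $C^3$ truth has $r\le5$, and hence $\bar v_f\ge\alpha_f^{2/7+o(1)}$.

## 5. Concluding Remarks

Averaging PLAMs addresses uncertainty about which components are linear, but it stays within the additive class. In light tails, omitted interactions turn the optimal member of that class into a transport potential, and generic smooth ones confine its violations to a thin set.

Our limits concern fixed $p$, and the constants in Theorem 4 are not optimized. For normal errors the deterioration is logarithmic. Theorem 2 treats single-level spline fits, and we do not claim that any particular weight criterion yields a calibrated average. It remains open whether generic $C^\infty$ costs have one-dimensional plans, and whether (3.1) holds without calibration.

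## Supplementary Material

In the proofs of Theorems 1 and 2 we replace $Y$, $Q_u$ and $f$ by their images under $y\mapsto(y-a_\alpha)/b_\alpha$. Then $Q_{u\alpha}\to c$ uniformly and $E\{Y-Q_\alpha(X)\}_+=o(\alpha)$.

We center the components $f_2,\dots,f_p$ of an additive function under Lebesgue measure. They are then marginal averages of $f$ up to a constant, so
$$\textstyle\int_0^1|f_j|\le2\Lambda E|f(X)|\quad\text{for every }j. \tag{S.1}$$

### S1. Two lemmas

**Lemma 1.** *Assume (C1) and let $c$ be continuous. Then $V_{\mathcal A}(c)$ is the infimum of $E\varphi(X)$ over continuous $\varphi\in\mathcal F_{\mathcal A}$ with $\varphi\ge c$. It is also the supremum of $\int c\,d\pi$ over those $\pi\in\Pi_{\mathcal A}$ for which $d\pi/dP$ is bounded.*

*Proof.* Let $N(g)$ be the stated infimum with $g$ in place of $c$. Clearly $N(c)\ge V_{\mathcal A}(c)$. The functional $N$ is sublinear on $C(\mathcal X)$, so the Hahn–Banach theorem gives a linear $L\le N$ with $L(c)=N(c)$. This $L$ is positive, and it agrees with $E$ on continuous members of $\mathcal F_{\mathcal A}$. It is therefore a law in $\Pi_{\mathcal A}$, which proves the first claim.

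For the second we use a block approximation, as in Carlier, Duval, Peyré and Schmitzer (2017). Draw $Z\sim\pi\in\Pi_{\mathcal A}$ and take a grid of mesh $\delta$. Independently for each $j\in\mathcal A$, redraw $Z_j$ from $P_j$ conditioned on its grid interval. For $j\notin\mathcal A$, replace $Z_j$ by $(1-\delta)Z_j+\delta Z_j'$, with independent $Z_j'\sim P_j$. The new law lies in $\Pi_{\mathcal A}$ and has a bounded density. Each coordinate moves by at most $\delta$, so letting $\delta\to0$ finishes the proof. ∎

The next lemma is the main estimate. Its constant is uniform over all additive majorants, however rough.

**Lemma 2.** *Let $c\in C^2(\mathcal X)$, $\theta>r(c)$ and $\eta\in(0,1)$. There is $C=C(c,\theta,\eta)$ with the following property. For every $\varphi\in\mathcal F$ with $\varphi\ge c$ almost everywhere, there are Borel sets $E_j\subset[0,1]$ of Lebesgue measure at least $1-\eta$ such that, for every $\delta\in(0,1]$,*
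$$Z_\delta=\{x\in E_1\times\dots\times E_p:\ \varphi(x)-c(x)\le\delta^2\}$$
*is covered by at most $C\delta^{-\theta}$ cubes of side $\delta$.*

*Proof.* Write $r=r(c)$, and let $L\ge1$ bound the first and second partial derivatives of $c$.

*Step 1: regularization.* For $j=1,\dots,p$ in turn, replace $\varphi_j(t)$ by
$$\operatorname*{ess\,sup}_{x_{-j}}\Big\{c(t,x_{-j})-\sum_{k\ne j}\varphi_k(x_k)\Big\}.$$
By Fubini's theorem, this preserves $\varphi\ge c$ almost everywhere. It does not increase $\varphi_j$ outside a null set, which we exclude from $E_j$. So it suffices to treat the new $\varphi$.

Each $\varphi_j$ is now $L$-Lipschitz, $\varphi_j(t)+Lt^2/2$ is convex, and $G=\varphi-c\ge0$ everywhere. Let $g_j$ be the right derivative of this convex function, or its left derivative at $1$. It is nondecreasing, and $g_j(1)-g_j(0)\le3L$.

*Step 2: constants.* Divide the unit cube into $B^p$ equal subcubes. By a volume comparison, at most $C_pB^r$ of them come within $1/B$ of a given affine subspace of dimension at most $r$. Choose a rational $\lambda\in(0,1/2)$ with $r+3p^2\lambda<\theta$. Then choose an integer $B$ such that $\lambda B$ is an integer and
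$$2C_pB^{r+3p^2\lambda}\le B^\theta. \tag{S.2}$$
Put $M=9L/\eta$. We claim that some $\omega>0$ has the following property.

> **(P)** Let $\psi$ be a quadratic polynomial with Hessian $D-\nabla^2c(x)$, where $x\in\mathcal X$ and $D$ is diagonal with $|D_{jj}|\le M+L$. If $\psi\ge-\omega$ on $[0,1]^p$, then $\{z\in[\lambda,1-\lambda]^p:\psi(z)\le2\omega\}$ lies within $1/B$ of an affine subspace of dimension at most $r$.

Otherwise take counterexamples $\psi_i$ with $\omega_i\to0$, and points $z_i$ in their sublevel sets. Moving a distance $\sqrt{\omega_i}$ from $z_i$ against the gradient shows that $|\nabla\psi_i(z_i)|=O(\sqrt{\omega_i})$. A subsequence therefore converges uniformly to $\frac12(z-z_*)^\top H(z-z_*)$, where $H=D_*-\nabla^2c(x_*)$.

This limit is nonnegative and $z_*$ is interior. Hence $H\succeq0$ and $\dim\ker H\le r$. The sublevel sets eventually lie within $1/B$ of $z_*+\ker H$, a contradiction.

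*Step 3: flatness at most scales.* Call a $B$-adic interval $I$ *flat* for $j$ if, on $I$, $\varphi_j$ is within $\omega|I|^2/(2p)$ of a quadratic whose second derivative is at most $M+L$ in absolute value. We count non-flat intervals by a length-excess argument in the spirit of Jones (1990).

Let $s_I\ge0$ be the slope of the chord of $g_j$ over $I$. Along the intervals containing a uniform random point, these slopes form a nonnegative martingale with mean at most $3L$. By the maximal inequality, they all stay at most $M$ outside a set of measure $\eta/3$.

Let $\Phi(s)=\sqrt{1+s^2}$ and fix an integer $T$. Let $S$ be the slope of a uniformly chosen descendant of $I$, $T$ generations down, and put $e_I=E\Phi(S)-\Phi(s_I)\ge0$. The polygon lengths $\sum_{|I|=B^{-k}}|I|\Phi(s_I)$ increase with $k$ and are at most $1+3L$. Telescoping gives
$$\sum_I|I|e_I\le T(1+3L). \tag{S.3}$$

Suppose $s_I\le M$ and $e_I\le\zeta\le1$. The gap between $\Phi(s)$ and its tangent at $s_I$ is at least $C_M^{-1}\min(|s-s_I|^2,|s-s_I|)$. Since $ES=s_I$, this gives $E|S-s_I|\le C_M'\sqrt\zeta$. At the endpoints of the descendants, $g_j$ is thus within $C_M'\sqrt\zeta\,|I|$ of its chord. By monotonicity it is within $(C_M'\sqrt\zeta+MB^{-T})|I|$ of the chord throughout $I$.

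Choose $\zeta$ and $T$ so that this factor is at most $\omega/(2p)$. Integration then shows that $I$ is flat. By (S.3) and Markov's inequality, outside a set of measure $2\eta/3$ each point lies in at most $N$ non-flat intervals, with $N$ independent of $\varphi$.

Call a base-$B$ digit *extreme* if it is among the $\lambda B$ smallest or the $\lambda B$ largest values. By the strong law of large numbers we can enlarge $N$ so that, outside a further set of measure $\eta/3$, at most $3\lambda k+N$ of the first $k$ digits are extreme, for every $k$. Let $E_j$ consist of the remaining points, with the $B$-adic rationals removed.

*Step 4: counting.* Choose $k$ with $B^{-k}\le\delta<B^{-k+1}$. For $x\in Z_\delta$ and $0\le i<k$, consider the $B$-adic cube of side $\ell=B^{-i}$ containing $x$. Call $i$ *regular* for $x$ if:

1. all $p$ sides of the cube are flat;
2. on the cube, $c$ is within $\omega\ell^2/2$ of its second-order Taylor polynomial at the center;
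3. $\delta^2\le\omega\ell^2$;
4. no coordinate of $x$ has an extreme $(i+1)$th digit.

Requirements 2 and 3 fail for boundedly many $i$. So at most $3p\lambda k+N'$ indices are irregular, where $N'$ depends only on $c,\theta,\eta$.

At a regular index, rescale the cube to $[0,1]^p$. Then $G/\ell^2$ is within $\omega$ of a quadratic $\psi$ that depends only on the cube and satisfies the hypotheses of (P). The image of $x$ lies in the sublevel set in (P). The next cube containing $x$ therefore belongs to a list of at most $C_pB^r$ children, determined by the current cube.

There are at most $2^k$ choices for the set of irregular indices, and $B^p$ children at each of them. By (S.2), the number of cubes of side $B^{-k}$ that meet $Z_\delta$ is at most
$$2^k(C_pB^r)^kB^{p(3p\lambda k+N')}\le B^{pN'+\theta}\delta^{-\theta}.\qquad∎$$

### S2. Proof of Theorem 1

(i) Let $\varphi\in\mathcal F_{\mathcal A}$ with $\varphi\ge c$. Then $f=\varphi+\|Q_\alpha-c\|_\infty$ majorizes $Q_\alpha$, so $R_\alpha(f)\le E\varphi+o(1)$.

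Conversely, fix $K$. Since $Y\ge Q_{K\alpha}(X)$ on $\{U\le K\alpha\}$, we have, uniformly in $f$,
$$R_\alpha(f)\ge M_K(f)-o(1),\qquad M_K(f)=Ef+KE(c-f)_+ . \tag{S.4}$$
If $f\in\mathcal F_{\mathcal A}$, $\pi\in\Pi_{\mathcal A}$ and $d\pi/dP\le K$, then
$$M_K(f)\ge Ef+\int(c-f)\,d\pi=\int c\,d\pi. \tag{S.5}$$
Lemma 1 completes the proof.

(ii) Write $f=f_\alpha$. We have $M_K(f)\ge Ec+(K-1)E(c-f)_+$ for every $K$. So (i) and (S.4) give $E(c-f)_+\to0$. Also $Ef\le R_\alpha(f)\to V_{\mathcal A}(c)$. Hence $f$ is bounded in $L^1$, and by (S.1) so are its components.

Pass to a subsequence along which the affine components converge and, for uniform $t$, the law of $(t,f_j(t))$ converges weakly to $dt\,\nu_{j,t}(dy)$ for each $j$. Under Lebesgue measure on $\mathcal X$ these $p$ pairs are independent, so their joint law converges to the product. The $x$-marginal is fixed, so the convergence persists after multiplication by the bounded density of $P$. Thus $(X,f_1(X_1),\dots,f_p(X_p))$ converges in law to $(X,W_1,\dots,W_p)$, where given $X$ the $W_j\sim\nu_{j,X_j}$ are independent. The $W_j$ are integrable by Fatou's lemma.

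Since $E(c-f)_+\to0$, we have $\sum_jW_j\ge c(X)$ almost surely. Let $\varphi_j(t)$ be the infimum of the support of $\nu_{j,t}$. Conditional independence gives $\varphi=\sum_j\varphi_j\ge c$ almost everywhere. Together with $\varphi_j(X_j)\le W_j$, this makes each $\varphi_j$ integrable. It is affine for $j\notin\mathcal A$. Integrating $\varphi\ge c$ against the plans with bounded density in Lemma 1 gives $E\varphi\ge V_{\mathcal A}(c)$.

Fatou's lemma for $(f-c)_+$ now yields
$$V_{\mathcal A}(c)\ge\limsup Ef\ge\liminf Ef\ge E\sum_jW_j\ge E\varphi\ge V_{\mathcal A}(c).$$
All these quantities are equal, so $W_j=\varphi_j(X_j)$ almost surely and $f\to\varphi$ in probability. Scheffé's lemma for $(f-c)_+$ gives convergence in $L^1$.

(iii) Write $f=f_\alpha$ and $w=v_f/\alpha_f$. Calibration shows that limit points of $\pi_f$ lie in $\Pi$. Let $\Omega=\prod_j\{h_j\le2\}$, and let $\pi^\circ$ be the restriction of $\pi_f$ to $\Omega$. Then
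$$\pi_f(\Omega^c)\le2\sum_jE|h_j-1|\to0 .$$
The marginal densities $h_j^\circ=d\pi_j^\circ/dP_j$ are at most $2$ and tend to $1$ in $L^1$.

Fix $\eta\in(0,1)$ and a plan $\gamma\in\Pi$ with bounded density. Put $\gamma'=(1-\eta)\prod_j\min(1,h_j^\circ)\,\gamma$, which tends to $(1-\eta)\gamma$ in total variation. The measures $\nu_j=\pi_j^\circ-\gamma_j'$ are nonnegative, with a common mass $s\to\eta$. Hence
$$\pi'=\gamma'+s^{1-p}\,\nu_1\otimes\dots\otimes\nu_p$$
has the same marginals as $\pi^\circ$ and is carried by $\Omega$. Its density $w'=d\pi'/dP$ is at most some $K$ for all small $\alpha$.

Since $f$ is additive, $\int f\,d\pi'=\int f\,d\pi^\circ$. Therefore
$$\int c\,d\pi^\circ-\int c\,d\pi'=\int_\Omega(f-c)(w'-w)\,dP\ge-\int(f-c)_+d\pi_f-K\int_{\{w<K\}}(c-f)_+\,dP .$$
The first integral on the right is at most
$$\|Q_\alpha-c\|_\infty+\alpha_f^{-1}E[1\{Y>f\}(f-Q_\alpha)_+]\le o(1)+\alpha_f^{-1}E(Y-Q_\alpha)_+=o(1).$$
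On $\{w<K\}$ we eventually have $v_f\le2K\alpha$, so $f\ge Q_{2K\alpha}$ there. The second integral is thus also $o(1)$.

It follows that $\liminf\int c\,d\pi_f\ge\int c\,d\gamma-2\eta\|c\|_\infty$. Let $\eta\to0$ and apply Lemma 1. ∎

### S3. Proof of Theorem 2

Write $\hat f=\hat f_{\mathcal A}$. Let $\mathbb P_n$ be the empirical mean and $\hat R$ the empirical version of $R_\alpha$. The optimality conditions provide regression rank scores $\hat a_i\in[0,1]$ (Gutenbrunner and Jurečková, 1992). They equal $1$ when $Y_i>\hat f(X_i)$ and $0$ when $Y_i<\hat f(X_i)$, and
$$\sum_i(\hat a_i-\alpha)g(X_i)=0\quad\text{for all }g\in\mathcal G. \tag{S.6}$$
Thus $\hat\pi=(n\alpha)^{-1}\sum_i\hat a_i\delta_{X_i}$ is a probability measure, and
$$\hat R(\hat f)=\frac1{n\alpha}\sum_i\hat a_iY_i\le\int Q_\alpha\,d\hat\pi+\alpha^{-1}\mathbb P_n(Y-Q_\alpha)_+=\int c\,d\hat\pi+o_p(1). \tag{S.7}$$

*A lower bound for $\hat R$.* Fix $K\ge2$ and let $\xi=1\{U\le K\alpha\}/(K\alpha)$. As in (S.4), $\hat R(f)\ge\hat M(f)-o_p(1)$ uniformly in $f$, where
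$$\hat M(f)=\mathbb P_n\{f+K\xi(c-f)_+\}.$$
This function is convex and has mean $M_K(f)$. Also $\hat M(0)\to M_K(0)$ in probability, since $n\alpha\to\infty$.

Consider the ball $\{f\in\mathcal G:E|f|\le T\}$. The B-splines $B_l$ are $L^1$-stable: $\sum_l|\gamma_l|\le CJ\|\sum_l\gamma_lB_l\|_{L^1}$ (DeVore and Lorentz, 1993, Chapter 5). By (S.1), the absolute coefficients of a function in the ball sum to at most $CTJ$.

Let $\varsigma$ denote independent random signs. Symmetrization and contraction bound the expected maximal deviation of $\hat M(f)-\hat M(0)$ from its mean over the ball by
$$CTJ\,E\max_{j,l}\big|\mathbb P_n\varsigma(1+K\xi)B_l(X_j)\big|\le C'TJ\Big\{\sqrt{\frac{\log J}{nJ\alpha}}+\frac{\log J}{n\alpha}\Big\}\to0 .$$
Here we used Bernstein's inequality, as the summands are bounded by $2/\alpha$ and have variance $O\{1/(J\alpha)\}$.

Since $M_K(f)\ge Ec+E|f-c|$, we can choose $T$ so that $M_K\ge M_K(0)+1$ on the boundary of the ball. By convexity, with probability tending to one, the infimum of $\hat M$ over $\mathcal G$ equals its infimum over the ball. Now (S.5), (S.7) and Lemma 1 give
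$$\int c\,d\hat\pi\ge V_{\mathcal A}(c)-o_p(1).$$

Splines approximate continuous functions uniformly. So (S.6) gives $\int g\,d\hat\pi\to Eg$ in probability for every continuous $g\in\mathcal F_{\mathcal A}$. By weak compactness, $\hat\pi$ approaches the set of maximizers in (2.1) in probability.

*Passing to a new observation.* Consider the sets $\{(x,y):x\in I,\ y>f(x)\}$, with $I$ a rectangle and $f\in\mathcal G$. They form a class of VC dimension $O(J)$. We apply the relative deviation inequalities (Boucheron et al., 2005, Theorem 5.1). With probability tending to one, every such set $S$ satisfies
$$|\mathbb P_nS-\Pr S|\le C\big\{\sqrt{\mathbb P_nS\cdot J\log n/n}+J\log n/n\big\}.$$
For $f=\hat f$ we have $\mathbb P_nS\le\alpha$, so the bound is $o(\alpha)$. By (C3), almost surely at most $\dim\mathcal G=o(n\alpha)$ observations are interpolated. Hence
$$\sup_I\Big|\alpha^{-1}\int_Iv_{\hat f}\,dP-\hat\pi(I)\Big|=o_p(1),$$
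which proves both assertions. ∎

### S4. Proof of Theorem 3 and Corollary 1

We use Kantorovich duality with attainment (Kellerer, 1984). For continuous $c$ on $\mathcal X$ and any marginals, there is a continuous additive $\varphi\ge c$ that equals $c$ almost everywhere under every optimal plan.

(i) Let $\pi$ be optimal and apply Lemma 2 to this $\varphi$. The set $\{\varphi=c\}\cap\prod_jE_j$ has Hausdorff dimension at most $\theta$. By absolute continuity of the marginals, its $\pi$-mass tends to one as $\eta\to0$. A countable union gives a set of full mass and dimension at most $\theta$. Intersect these sets along a sequence $\theta\downarrow r(c)$.

(ii) We use the dimension count behind the Ledermann bound (Shapiro, 1982), with $p$ extra parameters for $x$. If $r(c+c_A)=k$, then $A$ is the off-diagonal part of $-H-\nabla^2c(x)$, for some $x\in\mathcal X$ and some symmetric $H$ of rank $p-k$. These matrices $H$ form a manifold of dimension $p(p+1)/2-k(k+1)/2$. The map from $(H,x)$ to $A$ is locally Lipschitz. Its image is null when
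$$p(p+1)/2-k(k+1)/2+p<p(p-1)/2,$$
that is, when $k(k+1)>4p$.

(iii) The construction follows the rank theory of semidefinite programs (Pataki, 1998). Choose unit vectors $u_1,\dots,u_p\in\mathbb R^k$ whose outer products span the symmetric $k\times k$ matrices. The vectors $e_i$ and $(e_i+e_l)/\sqrt2$, with repetitions, will do. Let $F$ have rows $u_j^\top$. Let $H_0$ be the projection onto the orthogonal complement of its column space, and let $A_0$ be the off-diagonal part of $-H_0$.

Consider maximizing $\operatorname{tr}(A\Sigma)$ over correlation matrices $\Sigma$. We have
$$\operatorname{tr}(A_0\Sigma)=\operatorname{tr}H_0-\operatorname{tr}(H_0\Sigma).$$
So the maximizers at $A_0$ have the form $FWF^\top$, with $u_j^\top Wu_j=1$ for all $j$. This forces $W=I$. The maximizer is unique and has rank $k$. By compactness, every maximizer $\Sigma$ has rank at least $k$ when $A$ is near $A_0$.

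The program and its dual are strictly feasible. Hence there is a diagonal $D$ with $H=D-A\succeq0$ and $H\Sigma=0$, and so $r(c_A)\ge k$.

Let $x^\circ$ be the center of $\mathcal X$, and let $Z$ be uniform on the unit ball of $\mathbb R^p$. The law of $x^\circ+\Sigma^{1/2}Z/2$ has the stated Beta marginals. It is optimal, because on its support the additive majorant $c_A+\frac12(x-x^\circ)^\top H(x-x^\circ)$ equals $c_A$. It has a density on an affine subspace of dimension at least $k$.

(iv) The argument is modeled on that of Morris (2008) in ergodic optimization. For $i\ge1$, let $O_i$ be the set of costs for which there are finitely many open balls with two properties. Their radii satisfy $\sum_l\varrho_l^{1+1/i}<2^{-i}$, and their union has mass above $1-2^{-i}$ under every optimal plan.

The set $O_i$ is open. Indeed, weak limits of optimal plans for converging costs are optimal, and the mass of an open set is lower semicontinuous.

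To see that $O_i$ is dense, fix $c$ and an optimal plan $\pi$. Take a potential $\varphi$ regularized as in Step 1 of Lemma 2, and put $G=\varphi-c$. On a grid of mesh $\delta=1/k$, consider nonnegative weights on the cubes of positive $\pi$-mass that reproduce the masses of the $pk$ marginal intervals. They form a nonempty polytope, and a vertex has at most $pk$ nonzero weights. Spread each of these over its cube by the product of the conditional marginals. This gives a plan $\pi'$ with marginals $\mu_j$.

Each chosen cube $\prod_jI_j$ has positive $\pi$-mass, and the marginals are absolutely continuous. It therefore contains an interior point where $G$ is differentiable and zero, so that $\nabla G=0$ there. On that cube,
$$G\le C\delta^2+\delta\sum_j\Delta_j(I_j),$$
where $\Delta_j(I)$ is the increment of $g_j$ over $I$. Since $\mu_j(I)\le C\delta$ and $\sum_I\Delta_j(I)\le3L$, we get $\int G\,d\pi'\le C\delta^2$.

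Let $b=T\delta\le1$ with $T\ge1$. Choose a smooth $\Theta$ with values in $[0,1]$ that vanishes on the chosen cubes, equals one outside their open $b$-neighborhood, and satisfies $\|b^2\Theta\|_{C^2}\le C$. If $\pi''$ is optimal for $c-\eta b^2\Theta$, comparison with $\pi'$ gives
$$\eta b^2\int\Theta\,d\pi''\le\int c\,d\pi''-\int c\,d\pi'\le C\delta^2 .$$
So $\pi''$ puts mass at most $C/(\eta T^2)$ outside $pk$ balls of radius $CT/k$. Given $\eta$, take $T$ large and then $k$ large. This produces a member of $O_i$ within $C\eta$ of $c$.

For $c\in\bigcap_iO_i$, the limit superior of the corresponding unions of balls has full mass under every optimal plan. It has zero $s$-dimensional Hausdorff measure for each $s>1$. Its dimension is at least one because the marginals are absolutely continuous. ∎

*Proof of Corollary 1.* Take a sequence along which $\pi_{f_\alpha}\to\pi$ and $\min(v_{f_\alpha}/\alpha,K)P\to\nu$ weakly. Then $\nu\le KP$ and $\nu\le\pi$. By Theorems 1(iii) and 3(i), $\pi$ is singular with respect to $P$. Hence $\nu=0$. ∎

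### S5. Proof of Theorem 4

(i) Since $v_f\le\bar v_f$ almost everywhere, the additive function $\varphi=f-q(\bar v_f)$ satisfies $\varphi\ge m$ almost everywhere. Put $t=q(\alpha_f/2)-q(\bar v_f)$. The set $\{v_f>\alpha_f/2\}$ has $\pi_f$-mass at least $1/2$, and on it $\varphi-m<t$. In particular $t>0$. If $t>1$, then (3.1) follows from $\alpha_f\le\bar v_f$.

Otherwise apply Lemma 2 with $\theta=p-2\kappa>r$, $\eta=1/(8pK\Lambda)$ and $\delta=\sqrt t$. Calibration gives
$$\sum_j\pi_f(x_j\notin E_j)\le pK\Lambda\eta+1/8=1/4 .$$
Hence $\pi_f(Z_\delta)\ge1/4$. The Lebesgue density of $\pi_f$ is at most $\Lambda\bar v_f/\alpha_f$, and $Z_\delta$ has volume at most $C\delta^{p-\theta}=Ct^\kappa$. This proves (3.1).

(ii) Choose $H=D-\nabla^2m\succeq0$ with kernel of dimension $r$. No coordinate vanishes identically on this kernel. If the $j$th did, then $e_j$ would lie in the range of $H$. With $H^+$ the pseudoinverse, the matrix $H-e_je_j^\top/(e_j^\top H^+e_j)$ would then be positive semidefinite with a larger kernel, contradicting the definition of $r$. It follows that the form $H$ still has rank $p-r$ on every hyperplane $\{z_j=0\}$.

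Let $G(x)=\frac12(x-x^\circ)^\top H(x-x^\circ)$, with $x^\circ$ the center of $\mathcal X$. On each slice with $x_j$ fixed, $G$ is a nonnegative quadratic of rank $p-r$. By (C1), for every $t>0$,
$$\Pr\{G(X)<t\mid X_j\}\le C\min(1,t)^{(p-r)/2}\le K\Pr\{G(X)<t\}. \tag{S.8}$$

The function $f=m+G+q(u)$ is additive, and $v_f(x)=\Pr\{G(x)<\varepsilon-q(u)\}\le u$. Averaging (S.8) over $t=\varepsilon-q(u)$ gives $h_j\le K$. Finally, $v_f>u/2$ wherever $G<q(u/2)-q(u)$, so (S.8) gives (3.2).

(iii) In the bounded case, $e-q(u)\sim(u/C_0)^{1/\beta}$ as $u\to0$. We may assume $\bar v_f\le1/2$. Then (3.1) gives $\alpha_f\le C\bar v_f^{\,1+\kappa/\beta}$.

In the normal case, put $\ell=\log(1/\alpha_f)$. We may assume $\bar v_f\le\alpha_f\ell^p$. Mills' ratio gives $q(\alpha_f/2)-q(\bar v_f)\le C\ell^{-1/2}\log\ell$, so
$$\bar v_f/\alpha_f\ge C^{-1}(\ell^{1/2}/\log\ell)^\kappa .$$
In both cases let $\kappa\uparrow(p-r)/2$.

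For attainment, use (3.2) as $u\to0$. The difference $q(u/2)-q(u)$ has order $u^{1/\beta}$ in the first case and order $\{\log(1/u)\}^{-1/2}$ in the second. Together with $\alpha_f\le\bar v_f\le u$, this gives the matching upper bounds. ∎

## References

Angrist, J., Chernozhukov, V., and Fernández-Val, I. (2006). Quantile regression under misspecification, with an application to the U.S. wage structure. *Econometrica*, 74:539–563.

Barber, R. F., Candès, E. J., Ramdas, A., and Tibshirani, R. J. (2021). The limits of distribution-free conditional predictive inference. *Information and Inference*, 10:455–482.

Boucheron, S., Bousquet, O., and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9:323–375.

Carlier, G. (2003). On a class of multidimensional optimal transportation problems. *Journal of Convex Analysis*, 10:517–529.

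Carlier, G., Chernozhukov, V., and Galichon, A. (2017). Vector quantile regression beyond the specified case. *Journal of Multivariate Analysis*, 161:96–102.

Carlier, G., Duval, V., Peyré, G., and Schmitzer, B. (2017). Convergence of entropic schemes for optimal transport and gradient flows. *SIAM Journal on Mathematical Analysis*, 49:1385–1418.

Chernozhukov, V. (2005). Extremal quantile regression. *The Annals of Statistics*, 33:806–839.

DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*. Springer, Berlin.

Gibbs, I., Cherian, J. J., and Candès, E. J. (2025). Conformal prediction with conditional guarantees. *Journal of the Royal Statistical Society, Series B*, 87:1100–1126.

González-Sanz, A. and Nutz, M. (2026). Geometry and convergence of quadratically regularized optimal transport I. arXiv:2609.20400.

Gutenbrunner, C. and Jurečková, J. (1992). Regression rank scores and regression quantiles. *The Annals of Statistics*, 20:305–330.

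Jones, P. W. (1990). Rectifiable sets and the traveling salesman problem. *Inventiones Mathematicae*, 102:1–15.

Kellerer, H. G. (1984). Duality theorems for marginal problems. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 67:399–432.

Korman, J., McCann, R. J., and Seis, C. (2015). Dual potentials for capacity constrained optimal transport. *Calculus of Variations and Partial Differential Equations*, 54:573–584.

Lian, H. (2012). Semiparametric estimation of additive quantile regression models by two-fold penalty. *Journal of Business and Economic Statistics*, 30:337–350.

Lu, X. and Su, L. (2015). Jackknife model averaging for quantile regressions. *Journal of Econometrics*, 188:40–58.

Lv, J. and Ma, S. (preprint). Optimal conditional quantile prediction via model averaging of partially linear additive models. *Statistica Sinica*, doi:10.5705/ss.202023.0092.

Morris, I. D. (2008). Maximizing measures of generic Hölder functions have zero entropy. *Nonlinearity*, 21:993–1000.

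Nenna, L. and Pegon, P. (2025). Convergence rate of entropy-regularized multi-marginal optimal transport costs. *Canadian Journal of Mathematics*, 77.

Pass, B. (2012). On the local structure of optimal measures in the multi-marginal optimal transportation problem. *Calculus of Variations and Partial Differential Equations*, 43:529–536.

Pataki, G. (1998). On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Mathematics of Operations Research*, 23:339–358.

Shapiro, A. (1982). Rank-reducibility of a symmetric matrix and sampling theory of minimum trace factor analysis. *Psychometrika*, 47:187–199.

Sherwood, B. and Wang, L. (2016). Partially linear additive quantile regression in ultra-high dimension. *The Annals of Statistics*, 44:288–317.
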